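\documentclass[preprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Capacity and Recall Time of Higher-Order Kuramoto Associative Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hebbian networks of $N$ phase oscillators with $p$-body coupling have been proposed as dense associative memories. Signal-to-noise estimates suggest a capacity of $N^{p-1}$ patterns, yet simulations of the four-body network give an exponent near two. We prove capacity laws for the retrieval dynamics of the purely $p$-body network, with even $p\ge4$, random patterns and a randomly corrupted cue. At zero temperature, patterns written in an alphabet of $Q$ phases have capacity exponent $\min\{p/2+Q-2,\,p-1\}$. Our bounds match up to a constant for $Q\le p/2$ and up to a logarithm otherwise. The four-body network thus corrects errors among order $N^2$ binary patterns, but among order $N^3$ ternary patterns. For binary patterns, cue overlap $\epsilon$ and small initial jitter, the transition is sharp. Below $\epsilon^{p-2}N^{p/2}/[(p-2)(p-3)!!]$ patterns the network converges exactly to the memory, and above this load it returns the corrupted cue. Thermal noise restores retrieval at a cost in time. For a strong cue, a fixed low temperature $1/\beta$ and four-body coupling $K$, the recall time among $P$ binary patterns is $\exp[(1+o(1))\beta KP/(6N^2)]$ throughout $N^2\ll P\ll N^3$. Finally, adding a fixed pairwise Hebbian channel to the binary four-body network prevents accurate zero-temperature retrieval already at a large linear load.
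\end{abstract}

\maketitle

\section{Introduction}

A pairwise Hopfield network of $N$ binary neurons stores order $N$ random patterns \cite{hopfield}. With $p$-body Hebbian couplings this rises to order $N^{p-1}$ when a small error is tolerated \cite{newman,krotov,demircigil}. For phase oscillators, pairwise Hebbian coupling supplemented by a second Fourier harmonic stabilizes order $N/\log N$ binary patterns \cite{nishikawa}. It is natural to ask whether many-body phase coupling gives oscillators the capacity of a dense memory.

N\"agerl and Berloff introduced a Kuramoto network for this purpose \cite{nagerl}. They solved its single-pattern thermodynamics and treated crosstalk by a Gaussian closure. For purely four-body coupling the closure points to $N^3$ patterns, whereas their zero-temperature simulations give a fitted exponent of $2.00$. They left this discrepancy, and the asymptotic capacity itself, open.

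The closest subsequent work is that of Liu and Li on dense Winfree networks, whose energy depends on $\cos\theta_i$ \cite{liuli}. For even $p$ they found that repeated indices give the Jacobian at a binary state a mean of order one at load $N^{p/2}$, and they proposed cancelling this self-energy. Their phase boundaries concern local stability and use a Gaussian replacement, and their recovery criterion varies one coordinate at a time. Clark had noted a divergent self-coupling at even interaction order in graded-activity networks \cite{clark}. For Ising neurons, Sumikawa and Kabashima found that slow retrieval persists when repeated indices are removed \cite{sumikawa}. Thus the scale $N^{p/2}$ and its origin in repeated indices have precedents. To our knowledge, it has not been determined when the trajectory of a dense Hebbian Kuramoto network reaches a memory, or how long it takes.

We answer these questions in three settings. First, we find the zero-temperature capacity exponent for every even $p\ge4$ and every alphabet of $Q$ equally spaced phases. Such alphabets are classical in pairwise networks \cite{cook}; here a larger alphabet raises the exponent. Second, for binary patterns and small jitter we locate the exact threshold for error correction. It is set by a collective mode, and a single-oscillator stability test gives the wrong constant. Third, for strong binary cues at low temperature we prove that the logarithm of the recall time is proportional to the load. In the four-body network this law covers all loads $N^2\ll P\ll N^3$, and so connects the two exponents of Ref.~\cite{nagerl}.

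Section~\ref{sec:model} states the results. Section~\ref{sec:crosstalk} bounds the crosstalk uniformly over all phase configurations, which replaces the Gaussian closure. Sections~\ref{sec:zero} and \ref{sec:thermal} contain the dynamical proofs. The uniform bound uses the splitting into large and small overlaps familiar from covariance estimation \cite{alpt}. The thermal proof uses local stationarity \cite{local} and Chatterjee's resampling approach to mean-field equations \cite{chatterjee}.

\section{Higher-order Kuramoto memory and its capacity laws}\label{sec:model}

Fix $p=2k\ge4$ and $Q\ge2$. The entries of the patterns $\xi^1,\dots,\xi^P$ are independent and uniform on the $Q$th roots of unity. For vectors in $\mathbb C^N$ we write
\[
[v]=\frac1N\sum_jv_j,\qquad \langle v,v'\rangle=[\bar vv'],\qquad \|v\|^2=\langle v,v\rangle ,
\]
with products taken entrywise. Set $x_j=e^{\ii\theta_j}$ and $z_\mu(x)=\langle\xi^\mu,x\rangle$. The energy and the dynamics are
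\begin{equation}
H=-\frac Np\sum_{\mu=1}^P|z_\mu(x)|^p,\qquad
d\theta_i=-\partial_iH\,dt+\sqrt{2/\beta}\,dB_i ,
\label{eq:model}
\end{equation}
where the $B_i$ are independent Brownian motions and $\beta=\infty$ is the gradient flow. For $Q=2$ this is the model of Ref.~\cite{nagerl} with $J=0$ and $K=(p-1)!$. Another value of $K$ multiplies both $t$ and $\beta$ by $K/(p-1)!$.

The target is $\xi^1$, and $r=|z_1|$ is its overlap. The cue keeps each target symbol with probability $\epsilon\in(0,1)$ and otherwise redraws it uniformly, independently over sites. Its overlap therefore tends to $\epsilon$. The initial phases are those of the cue plus independent jitters, uniform on $[-\delta,\delta]$. All parameters other than $P$ are fixed as $N\to\infty$, and ``whp'' means with probability tending to one.

\subsection{Zero-temperature capacity}

Define
\begin{equation}
\gamma=\min\{p/2+Q-2,\;p-1\}.
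\end{equation}

\begin{theorem}[Capacity exponent]\label{thm:exp}
Let $\beta=\infty$ and $0<\delta<\pi/(3Q)$.

(a) For every $s>0$ there are $c,t_*>0$ such that, if $P\le cN^\gamma$, then whp $r(t)\ge1-s$ for all $t\ge t_*$.

(b) If $Q\le p/2$, there is $C$ such that the following holds whp for $P\ge CN^\gamma$. At every $t\ge0$, rounding each phase to the nearest symbol returns the corrupted cue.

(c) If $P\gg N^{p-1}\log N$, then whp $r(t_N)\le\epsilon+s$ for every fixed $s>0$ and any deterministic times $t_N$. This part also holds for finite $\beta$ and any $\delta$.
\end{theorem}

Since $\gamma=p-1$ exactly when $Q>p/2$, the theorem determines the exponent in every case. For $p=4$ it is $2$ for binary patterns, in agreement with the fit in Ref.~\cite{nagerl}, and $3$ for every $Q\ge3$. For $p=6$ it is $3$, $4$ and $5$ for $Q=2$, $Q=3$ and $Q\ge4$.

For binary patterns put
\begin{equation}
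\Lambda=\frac{(p-2)(p-3)!!}{2}\,\frac{P-1}{N^{p/2}},\qquad
P_c=\frac{\epsilon^{p-2}}{(p-2)(p-3)!!}\,N^{p/2}.
\label{eq:Lambda}
\end{equation}
In the four-body network, $\Lambda=(P-1)/N^2$ and $P_c=\epsilon^2N^2/2$.

\begin{theorem}[Sharp threshold]\label{thm:sharp}
Let $Q=2$, $\beta=\infty$ and $P/P_c\to a\in[0,\infty)$ with $a\ne1$. There is $\delta_0(p,\epsilon,a)>0$ such that, for $0<\delta<\delta_0$, whp $x(t)$ converges as $t\to\infty$. Up to a global phase, the limit is exactly $\xi^1$ if $a<1$ and exactly the corrupted cue if $a>1$.
\end{theorem}

A single wrong oscillator becomes stable at $P\sim\epsilon P_c$. Between this load and $P_c$, the wrong oscillators correct themselves by rotating together.

\subsection{Recall time at finite temperature}

Thermal noise makes the jitter unnecessary, so we start exactly at the cue. Let $m_\beta$ be the largest root of $m=\tanh(\beta m^{p-1})$.

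\begin{theorem}[Recall time]\label{thm:time}
Let $Q=2$ and $\delta=0$. There are $\epsilon_0<1$ and $\beta_0<\infty$, depending only on $p$, with the following property. Fix $\epsilon\in(\epsilon_0,1)$, a finite $\beta\ge\beta_0$ and $\zeta\in(0,1)$, and let $N^{p/2}\ll P\ll N^{p/2+1}$. Then, in probability,

(a) $\sup\{|r(t)-\epsilon|:\ t\le e^{(1-\zeta)\beta\Lambda}\}\to0$;

(b) $t_N^{-1}\int_0^{t_N}|r(t)-m_\beta|\,dt\to0$ whenever $t_N\ge e^{(1+\zeta)\beta\Lambda}$ and $\log t_N=o(N)$.
\end{theorem}

If $\epsilon<m<m_\beta$, the first time $\tau$ at which $r=m$ therefore satisfies $\log\tau/(\beta\Lambda)\to1$. Restoring $K$ in the four-body network gives
\begin{equation}
\log\tau\sim\frac{\beta K}{6}\,\frac{P}{N^2},\qquad N^2\ll P\ll N^3 .
\end{equation}
Equivalently, for an observation window $t$ with $1\ll\log t\ll N$, retrieval has a sharp threshold within this range of loads at
\begin{equation}
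P\sim\frac{6}{\beta K}\,N^2\log t .
\label{eq:timecap}
\end{equation}

\subsection{The pairwise channel}

\begin{proposition}\label{prop:pair}
Let $p=4$, $Q=2$, $\beta=\infty$ and $\delta>0$, and add $-\frac12JN\sum_\mu|z_\mu|^2$ to $H$, with $J>0$ fixed. There are an absolute constant $s>0$ and a constant $C_J$ such that, for $C_JN\le P\le N^2$, whp $\lim_{t\to\infty}r(t)\le1-s$.
\end{proposition}

\section{Crosstalk at finite load}\label{sec:crosstalk}

Replace $x_j$ by $\bar\xi^1_jx_j$, so that the target is $\one=(1,\dots,1)$. The other patterns remain independent and uniform, and they are independent of the transformed cue $\sigma$ and of the jitter. Put
\[
z=[x],\qquad q=[x^Q],\qquad \alpha=\frac{P-1}{N^\gamma},\qquad
\eta(v)=\max_{\mu\ge2}|z_\mu(v)|\le\|v\| .
\]
In this section the constants $c,C>0$ depend only on $p$ and $Q$.

\subsection{Mean crosstalk}

\begin{lemma}\label{lem:mean}
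For $|x_j|=1$ and $\mu\ge2$,
\[
\E|z_\mu(x)|^p=\mathrm{const}+N^{-\gamma}\bigl(F(|q|^2)+N^{-1}R(x)\bigr).
\]
Here $R$ is a polynomial in the averages $[x^j]$, $|j|\le k$, with bounded degree and coefficients. If $Q>k$, then $F=R=0$. If $Q\le k$, then $F$ is a fixed polynomial with nonnegative coefficients and $F'(0)>0$. For $Q=2$, $F'(1)=\frac12k(k-1)(p-3)!!$.
\end{lemma}

\begin{proof}
Let $S=Nz_\mu$. The joint cumulant of $m$ copies of $S$ and $n$ copies of $\bar S$ is $N\kappa_{mn}[x^{m-n}]$. Rotation invariance of the symbols gives $\kappa_{mn}=0$ unless $Q$ divides $m-n$. Also $\kappa_{11}=\kappa_{Q0}=\kappa_{0Q}=1$.

Expand $N^{-p}\E S^k\bar S^k$ over set partitions. Each block contributes a factor $N$, and singletons contribute zero. A term that depends on $x$ needs one block with $m-n\ge Q$ and another with $n-m\ge Q$. This is impossible if $Q>k$. Otherwise such a term has at most $k-Q+2$ blocks and is of order at most $N^{-\gamma}$. For $Q\ge3$, equality requires one block $(Q,0)$, one block $(0,Q)$ and $k-Q$ blocks $(1,1)$. Hence $F(y)=\binom kQ^2(k-Q)!\,y$.

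For $Q=2$ the leading terms are the pairings. Wick's formula gives
\[
F(s^2)=\E\Bigl(\tfrac{1+s}{2}X^2+\tfrac{1-s}{2}Y^2\Bigr)^k
\]
for independent standard normal $X,Y$. The derivative at $s=1$ is $2F'(1)=\frac k2\bigl((p-1)!!-(p-3)!!\bigr)$.
\end{proof}

For $x\in\mathbb C^N$ define the centred energy and field
\[
W=\frac Np\sum_{\mu\ge2}\bigl(|z_\mu|^p-\E|z_\mu|^p\bigr),\qquad
h_i=\sum_{\mu\ge2}\bigl(\xi_i^\mu|z_\mu|^{p-2}z_\mu-\E\,\xi_i^\mu|z_\mu|^{p-2}z_\mu\bigr).
\]
The derivative of $W$ in a direction $v$ is $N\re\langle h,v\rangle$. Up to a constant, $H=V+U$, where
\begin{equation}
V=\frac{N\alpha}{p}\bigl(F(1)-F(|q|^2)\bigr)\ge0,\qquad
U=-\frac Npr^p-W-\frac\alpha pR .
\end{equation}
The torque is
\begin{align}
-\partial_iH&=G(\theta_i)+\im(h_i\bar x_i)+O(\alpha/N),\label{eq:torque}\\
G(\vartheta)&=r^{p-2}\im(ze^{-\ii\vartheta})+\lambda\im(qe^{-\ii Q\vartheta}),\qquad
\lambda=\frac{2Q\alpha}{p}F'(|q|^2).\nonumber
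\end{align}
The Hessian of $\alpha R$ in $\theta$ also has norm $O(\alpha/N)$.

Mean crosstalk thus acts as a uniform attractive $Q$th harmonic, which favours every word in the alphabet equally. For $Q=2$ we have $0\le\lambda\le\Lambda$, with $\lambda=\Lambda$ at $|q|=1$. The four-body second harmonic appears as a cavity mean in Ref.~\cite{nagerl}, where it is negligible because the load is linear.

\subsection{Uniform control of the fluctuations}

\begin{lemma}\label{lem:tensor}
Let $3\le d\le p$, $P\le N^{2p}$, and fix $0<\rho\le1/(2d)$. Let $w$ be a function of one pattern with $|w|\le1$, and put
\[
X_\mu=w(\xi^\mu)\prod_{l=1}^dz_\mu(v_l),\qquad
T(v_1,\dots,v_d)=\sum_{\mu\ge2}(X_\mu-\E X_\mu),
\]
where any prescribed factors may be conjugated. For large $N$, with probability at least $1-Ce^{-N}$, all $v_l$ with $\|v_l\|\le1$ satisfy
\begin{equation}
|T|\le C\Bigl(\prod_{l=1}^{d-2}\eta(v_l)+\rho+\sqrt{PN^{1-d}\log(1/\rho)}\Bigr).
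\label{eq:tensor}
\end{equation}
\end{lemma}

\begin{proof}
Let $n=\lceil N/\log N\rceil$. A matrix formed from at most $n$ patterns has squared operator norm at most $C_0N$, except with probability $e^{-cC_0N}$, when $C_0$ is large \cite{vershynin}. There are at most $e^{3pN}$ choices of patterns. We can therefore fix $C_0$ so that, outside an event of probability $e^{-N}$,
\begin{equation}
\sum_{\mu\in I}|z_\mu(v)|^2\le C_0\|v\|^2\quad\text{for all }v\text{ and all }I\subset\{2,\dots,P\}\text{ with }|I|\le n .
\label{eq:sparse}
\end{equation}
Put $L=\sqrt{C_0/n}$, and call $\mu$ large if $\max_l|z_\mu(v_l)|>L$. By Eq.~\eqref{eq:sparse}, at most $dn$ indices are large. Applying Cauchy--Schwarz to the last two factors bounds the sum of their $|X_\mu|$ by $dC_0\prod_{l\le d-2}\eta(v_l)$.

Now fix the $v_l$, and replace $X_\mu$ by zero when $\mu$ is large. The resulting variables are independent, are bounded by $L^d$, and have variance at most $CN^{-d}$. By Hoeffding's inequality the truncation changes the total mean by at most $CPe^{-cNL^2}$, which is $o(1)$ if $C_0$ is large enough.

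The unit ball has a $\rho$-net of size at most $(3/\rho)^{2N}$. Bernstein's inequality and a union bound show that, at all tuples of net points, the centred truncated sum is at most
\[
C\sqrt{PN^{1-d}\log(1/\rho)}+CL^dN\log(1/\rho).
\]
The second term tends to zero because $d\ge3$. This proves Eq.~\eqref{eq:tensor} on the net.

Let $\|T\|$ be the supremum of $|T|$ over unit vectors. Moving a tuple to the net changes $T$ by at most $d\rho\|T\|$, by real multilinearity. Hence $\|T\|$ is at most twice the maximum on the net. The same move changes each $\eta(v_l)$ by at most $\rho$, and Eq.~\eqref{eq:tensor} follows everywhere.
\end{proof}

Apply the lemma with $d=p$ and $w=1$, and then with $d=p-1$ and $w=\xi_i^\mu$ for each $i$. For $P\le N^{2p}$, whp all $x,y$ in the unit ball satisfy
\begin{align}
\|h(x)\|+\|h'(x)\|_{\rm op}&\le C\eta(x)^2+\chi,\label{eq:E1}\\
\|h(x)-h(y)\|_\infty&\le C\bigl(1+\sqrt{PN^{2-p}}\bigr)\|x-y\| .\label{eq:E2}
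\end{align}
Here $h'$ is the real derivative and $\chi=C\bigl(\rho+\sqrt{PN^{1-p}\log(1/\rho)}\bigr)$. We can make $\chi$ as small as we wish by choosing first $\rho$ and then $P/N^{p-1}$ small. If $P=o(N^{p-1})$, we may take $\chi=o(1)$.

For a single $y$ in the unit ball that is independent of $\xi^2,\dots,\xi^P$, no net is needed. Whp no index is large, and Bernstein's inequality bounds $\|h(y)\|_\infty$ by $C\sqrt{PN^{1-p}\log N}+CL^{p-1}\log N+o(1)$. Thus whp
\begin{equation}
\eta(y)=o(1),\qquad\text{and}\qquad \|h(y)\|_\infty=o(1)\ \text{ if }P=O(N^{p-2}).
\label{eq:E3}
\end{equation}
We use this for $y=\one$ and $y=\sigma$, and work on these events from now on.

\paragraph{The retrieval well.}
Let $D=\min_\phi\|x-e^{\ii\phi}\one\|=\sqrt{2(1-r)}$. On the segment from the nearest $e^{\ii\phi}\one$ to $x$ we have $\eta\le D+o(1)$. Since $W$ is invariant under global rotations, Eq.~\eqref{eq:E1} gives $|W(x)-W(\one)|\le N(CD^3+2\chi+o(1))$. Also $D^2/(2p)\le(1-r^p)/p\le D^2/2$. Hence there is $D_0>0$ such that, if $\alpha=o(N)$ and $D\le D_0$,
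\begin{equation}
\frac{D^2}{4p}-2\chi-o(1)\le\frac{U(x)-U(\one)}{N}\le D^2+2\chi+o(1).
\label{eq:well}
\end{equation}

\section{Analytical details of zero-temperature retrieval}\label{sec:zero}

We use two standard facts about the gradient flow of an analytic function on a torus. Every trajectory converges to a critical point \cite{lojasiewicz}. The initial points whose limit has a negative Hessian eigenvalue form a null set, by the centre-stable manifold theorem applied to the time-one map \cite{lee}. Since the jitter has a density, the limit almost surely has a positive semidefinite Hessian. We regard the phases as real numbers. Rotation invariance then implies that $[\theta]$ is conserved.

When $\alpha$ is bounded, Sec.~\ref{sec:crosstalk} has two further consequences.

\paragraph{Trapping.}
We have $0\le V\le C\alpha ND^2$, and $H$ decreases along the flow. By Eq.~\eqref{eq:well}, for each $D_1\le D_0$ there is $D_2>0$ such that, for small enough $\chi$, a trajectory that reaches $D\le D_2$ stays in $D<D_1$ forever.

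\paragraph{Comparison.}
The map $\theta\mapsto(G(\theta_i))_i$, including the dependence of $G$ on $z$ and $q$, is $C$-Lipschitz in $\|\cdot\|$. Suppose that a path $\vartheta(t)$ solves $\dot\vartheta_i=G(\vartheta_i)$ up to an error of norm at most $\iota$, and that $\eta(e^{\ii\vartheta})\le\iota$ along it. Equation~\eqref{eq:E1} gives $\|h(e^{\ii\theta})\|\le C(\iota+\|\theta-\vartheta\|)+\chi$. By Gronwall's inequality,
\begin{equation}
\|\theta(t)-\vartheta(t)\|\le Ce^{Ct}\bigl(\|\theta(0)-\vartheta(0)\|+\iota+\chi+o(1)\bigr).
\label{eq:shadow}
\end{equation}

\subsection{Capacity exponent}

\paragraph{Proof of Theorem~\ref{thm:exp}(a).}
Choose $D_1\le D_0$ with $D_1^2\le2s$, and the corresponding $D_2$ for $\alpha\le1$. Consider the self-consistent equation for one random phase,
\[
\dot\vartheta=-m_1^{p-1}\sin\vartheta,\qquad m_1=\E\cos\vartheta ,
\]
started from the law of $\theta_i(0)$. This law is symmetric and has no atoms, and $m_1(0)=\epsilon\sin\delta/\delta>0$. The function $m_1$ is nondecreasing, so $\vartheta\to0$ modulo $2\pi$ almost surely. Choose $t_*$ with $2(1-m_1(t_*))<D_2^2/4$.

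Run $N$ copies of this equation from the actual initial phases. They are independent of one another and of $\xi^2,\dots,\xi^P$, and they are Lipschitz in time. Hoeffding's inequality on a time grid shows that whp they form a comparison path on $[0,t_*]$ with $\iota=C\alpha+o(1)$. Since $\gamma\le p-1$, both $\alpha$ and $\chi$ are as small as we wish when $c$ is small. Equation~\eqref{eq:shadow} gives $D(t_*)\le D_2$, and trapping completes the proof. \qed

\paragraph{Proof of Theorem~\ref{thm:exp}(b).}
Here $\gamma\le p-2$. If $P\le N^{2p}$, Eq.~\eqref{eq:E2} with $y=0$ gives $\|h\|_\infty\le C(1+\sqrt\alpha)$. If $P>N^{2p}$, Hoeffding's inequality for the $N^p$ entries of the centred Hebbian tensor gives $\|h\|_\infty\le C\sqrt{P\log N}=o(\alpha)$ whp. Writing $x_i=\sigma_ie^{\ii u_i}$, we obtain in both cases
\[
\dot u_i=\frac\lambda N\sum_j\sin Q(u_j-u_i)+O(1+\sqrt\alpha)+o(\alpha),\qquad\lambda\ge c\alpha .
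\]
The spread $\max u-\min u$ starts below $2\delta$, and $2Q\delta<\pi$. Recall that $\sin A+\sin B\ge\sin(A+B)$ for $A,B\ge0$ with $A+B\le\pi$. If the spread equals $2\delta$, the velocity of a maximal $u_i$ minus that of a minimal one is therefore at most
\[
-c\alpha\sin(2Q\delta)+O(1+\sqrt\alpha)+o(\alpha).
\]
This is negative for large $\alpha$, so the spread never reaches $2\delta$. The conserved mean satisfies $|[u]|\le\delta$. Hence $|u_i|\le3\delta<\pi/Q$ at all times. \qed

\paragraph{Proof of Theorem~\ref{thm:exp}(c).}
Return to the original gauge. The state at time $t_N$ is a function of the Hebbian tensor $\mathsf K$ and of the collection $Y$ of cue, jitter and Brownian paths. The tensor takes at most $(P+1)^{QN^p}$ values, and the patterns are independent and exchangeable. Moreover, $Y$ and $\mathsf K$ are independent given $\xi^1$. The mutual information thus obeys
\[
I(\xi^1;\mathsf K\mid Y)\le I(\xi^1;\mathsf K)\le\frac{QN^p\log(P+1)}{P}=o(N).
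\]
Given $Y$, the symbols $\xi^1_j$ are independent, with means of modulus $\epsilon$. If $\xi^1$ and $\mathsf K$ were independent given $Y$, Hoeffding's inequality would bound the probability of $r>\epsilon+s$ by $4e^{-cs^2N}$. By the relative-entropy inequality, its true probability is at most $(o(N)+\log2)/(cs^2N-\log4)$, which tends to zero. \qed

\subsection{Sharp threshold}

We now prove Theorem~\ref{thm:sharp}. Here $2\Lambda\to a\epsilon^{p-2}$, $\chi=o(1)$ and $P=O(N^{p-2})$. Constants may depend on $p$, $\epsilon$ and $a$.

\paragraph{Expansion at a binary state.}
Write $x_i=\sigma_ie^{\ii u_i}$, and consider the box $\|u\|_\infty\le b$ with $b$ small. In it, $z=\epsilon+O(\|u\|)+o(1)$ and $q=1+O(\|u\|)$. Equations~\eqref{eq:E1}--\eqref{eq:E3} give $\|h\|_\infty+\|h'\|_{\rm op}\le C\|u\|+o(1)$. Thus
\begin{equation}
\dot u_i=-(2\Lambda+\sigma_i\epsilon^{p-1})u_i+O(u_i^2+\|u\|)+o(1).
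\label{eq:site}
\end{equation}
The Hessian of $W$ in $\theta$ has norm at most $\|h\|_\infty+\|h'\|_{\rm op}$. Expanding $r^p$ and $F(|q|^2)$ shows that, up to an operator of norm $O(b)+o(1)$, the Hessian of $H$ throughout the box is
\begin{equation}
v\mapsto2\Lambda(v-[v]\one)+\epsilon_N^{p-1}\sigma v-\epsilon_N^{p-2}[\sigma v]\sigma,\qquad\epsilon_N=[\sigma].
\label{eq:hess}
\end{equation}
This operator annihilates $\one$. It has eigenvalue $2\Lambda\pm\epsilon_N^{p-1}$ on the mean-zero vectors supported on the class $\{\sigma_i=\pm1\}$. The remaining eigenvector is $\sigma-\epsilon_N\one$, with eigenvalue
\begin{equation}
2\Lambda-\epsilon_N^{p-2}\longrightarrow(a-1)\epsilon^{p-2}.
\label{eq:collective}
\end{equation}
The same expansion holds at $\one$ in place of $\sigma$, where Eq.~\eqref{eq:hess} becomes $(2\Lambda+1)(v-[v]\one)$.

After a global rotation we may assume $[u]=0$, $\|u(0)\|\le\delta$ and $\|u(0)\|_\infty\le2\delta<b$. If $a>\epsilon$, every linear coefficient in Eq.~\eqref{eq:site} is restoring. At a first hit of the boundary of the box, some $|u_i|=b$ has $u_i\dot u_i\ge0$. For small $b$ and large $N$, Eq.~\eqref{eq:site} then implies
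\begin{equation}
\|u\|\ge c_1b\quad\text{at the first hit of the boundary},
\label{eq:exit}
\end{equation}
where $c_1>0$ does not depend on $b$ or $\delta$.

\paragraph{Freezing for $a>1$.}
For small $b$, the Hessian is uniformly positive on $\one^\perp$ throughout the box. The point $u=0$ is exactly critical, because all overlaps are real there. Hence $\|u(t)\|\le\delta e^{-ct}$ as long as the trajectory is in the box. If $\delta<c_1b$, Eq.~\eqref{eq:exit} shows that it never leaves. It therefore converges to the cue.

\paragraph{Exact convergence near the target for $a<1$.}
Suppose that the limit of the trajectory has $D\le D_1$, and rotate it so that $z>0$. Equations~\eqref{eq:E1}--\eqref{eq:E3} at $\one$ give, for every $i$,
\begin{align*}
0=\partial_iH&=\sin\theta_i\,(1+2\Lambda\cos\theta_i)+O(D_1)+o(1),\\
0\le\partial_i^2H&=\cos\theta_i+2\Lambda\cos2\theta_i+O(D_1)+o(1).
\end{align*}
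Since $\lim2\Lambda<1$, the first relation puts each phase within $O(D_1)$ of $0$ or $\pi$. For small $D_1$ the second excludes $\pi$. The limit thus lies in a small box around $\one$, where $H$ is strictly convex on $\one^\perp$. It must be the target, up to a global phase.

Fix such a $D_1$ and its trapping radius $D_2$. It remains to show that the trajectory reaches $D\le D_2$.

\paragraph{Individual correction for $a\le\epsilon$.}
Use the self-consistent equation
\[
\dot\vartheta=-\sin\vartheta\,(m_1^{p-1}+A\cos\vartheta),\qquad m_j=\E\cos j\vartheta .
\]
Here $A=2\lambda m_2$, with $\lambda$ evaluated at the limiting $\alpha$ and at $q=m_2$. Thus $|A|\le\epsilon^{p-1}$. Take $\delta^2<\epsilon/4$. While the correct phases lie in $[-\delta,\delta]$, we have $m_1\ge\epsilon-\delta^2$ and $m_2\ge\epsilon-2\delta^2>0$, so $A\ge0$. These phases therefore stay in the interval and decay exponentially. It follows that $m_1^{p-1}\ge\epsilon^{p-1}-Ce^{-ct}$.

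A wrong phase starts at a distance $y>0$ from $\pi$ almost surely, and
\[
\frac d{dt}\log\tan\frac y2=m_1^{p-1}-A\cos y\ge\epsilon^{p-1}\bigl(1-\max\{\cos y,0\}\bigr)-Ce^{-ct}.
\]
The last term is integrable, so $y$ stays bounded away from zero. The right side is then eventually bounded below by a positive constant, and $y\to\pi$. Hence $m_1\to1$. As in Theorem~\ref{thm:exp}(a), independent copies form a comparison path, now with $\iota=o(1)$. Equation~\eqref{eq:shadow} gives $D\le D_2$ at a fixed time.

\paragraph{Collective correction for $\epsilon<a<1$.}
For small $b$, Eq.~\eqref{eq:collective} gives a negative Hessian eigenvalue everywhere in the box around $\sigma$. The trajectory therefore leaves the box almost surely.

Let $\Pi$ be the orthogonal projection onto vectors that are constant on each class, and put $v=u-\Pi u$. The configuration $\sigma e^{\ii\Pi u}$ is a combination of $\one$ and $\sigma$ with bounded coefficients. Hence $\eta(x)\le\|v\|+o(1)$. In the box, the function $G$ has derivative at most $-c$ within distance $b$ of both $0$ and $\pi$, because $a>\epsilon$. Since $v$ has mean zero on each class, it follows that $\sum_iv_iG(\theta_i)\le-cN\|v\|^2$. Together with Eq.~\eqref{eq:E1}, this gives
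\[
\frac d{dt}\|v\|\le-c\|v\|+C\|v\|^2+o(1).
\]
For small $\delta$ we conclude that $\|v\|\le\delta$ until the exit time, however late it is.

Take $\delta\le c_1b/2$. At the exit, Eq.~\eqref{eq:exit} gives $\|\Pi u\|\ge c_1b/2$. Since $\Pi u$ has mean zero, its two values differ by at least $c_1b/2$ and at most $2b$. The state is thus within $\delta$ of a two-cluster state whose angle $\Delta\in[0,\pi]$ between the clusters is at most $\pi-c_1b/2$.

Two-cluster states are invariant under $\dot\vartheta_i=G(\vartheta_i)$. They have $r\ge\epsilon_N$ and $\eta=o(1)$ uniformly, and their angle obeys
\[
\dot\Delta=-\sin\Delta\,(r^{p-2}+2\lambda\cos\Delta).
\]
The bracket is at least $(1-a)\epsilon^{p-2}-o(1)$. This path reaches $D\le D_2/2$ within a time $t_*$ that depends on $b$ and $D_2$, but not on $\delta$ or $N$. Choose $\delta$ small enough that $Ce^{Ct_*}\delta<D_2/4$, and apply Eq.~\eqref{eq:shadow} from the exit time. This proves Theorem~\ref{thm:sharp}. \qed

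\subsection{Pairwise crosstalk}

To prove Proposition~\ref{prop:pair}, let $M_{ij}=N^{-1}\sum_{\mu\ge2}\xi_i^\mu\xi_j^\mu$ for $i\ne j$, let $M_{ii}=0$, and put $\kappa=\sqrt{P/N}\ge1$. The standard covariance bound gives $\|M\|_{\rm op}\le C\kappa$ whp \cite{vershynin}. By the central limit theorem over patterns, any two of the variables $(M\one)_i/\kappa$ converge to independent standard normals. Chebyshev's inequality shows that whp at least $N/10$ sites have $(M\one)_i\le-\kappa$.

For $P\le N^2$, Eqs.~\eqref{eq:E1} and \eqref{eq:E2} give $\partial_i^2H=J\re\bigl(\bar x_i(Mx)_i\bigr)+O(1+J)$ uniformly. At the limit of the trajectory, therefore, $\re\bigl(\bar x_i(Mx)_i\bigr)\ge-C'_J$ for every $i$. Rotating so that $\|x-\one\|=D$, we obtain
\[
\frac{\kappa-C'_J}{10}\le\bigl[\,|\bar x\,Mx-M\one|\,\bigr]\le\|M(x-\one)\|+D\|M\one\|\le2C\kappa D .
\]
If $\kappa\ge2C_J'$, then $D\ge1/(40C)$. \qed

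\section{Analytical details of thermal recall}\label{sec:thermal}

We prove Theorem~\ref{thm:time}. Here $1\ll\Lambda\ll N$, and $\chi=o(1)$ because $p/2+1\le p-1$. We fix patterns and a cue satisfying the estimates of Sec.~\ref{sec:crosstalk}, so that
\begin{equation}
|U|\le CN,\qquad\|\nabla U\|\le C,\qquad\|\nabla U\|_\infty\le C\sqrt\Lambda,\qquad
c\le\frac{V}{\Lambda N(1-|q|)}\le C .
\label{eq:UV}
\end{equation}
The constants $c,C$ depend only on $p$. Terms $o(1)$ may also depend on $\beta$ and $\epsilon$. We fix a small $D_1\le\min\{D_0/2,1/2\}$, depending only on $p$, to be specified below.

\subsection{Confinement}

\begin{lemma}\label{lem:confine}
Let $1-\epsilon<D_1^2/(16p)$, let $\beta$ exceed a constant depending on $p$ and $D_1$, and let $\log t_N=o(N)$. For each $s>0$, whp $D<D_1$ and $|q|>1-s$ throughout $[0,t_N]$.
\end{lemma}

\begin{proof}
Put $t_0=1/\Lambda$, $\ell=(\beta\Lambda)^{-1/2}$ and $u=\theta-\theta(0)$. The gradient of $V$ vanishes at the cue and is $C\Lambda$-Lipschitz. Whp $\sup_{t\le t_0}\|\sqrt{2/\beta}\,B(t)\|\le C\ell$. By Gronwall's inequality, the path then stays in a ball $S_0=\{\|u\|\le C\ell\}$ up to time $t_0$. On $S_0$ we have $\|\nabla H\|\le C\Lambda\ell$ and $\beta V\le CN$.

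Switch the drift off outside $S_0$. Up to time $t_0$, the Girsanov density $Z$ of this process relative to the driftless one has second moment at most $\exp(C\beta N\Lambda^2\ell^2t_0)=e^{CN}$. By Markov's inequality, $Z\le e^{(C+1)N}$ whp along the process. The driftless transition density at time $t_0$ is at most $(C/\ell)^N$.

Condition on these events. They have probability $1-o(1)$ and are determined by time $t_0$. The conditioned law $\mathcal P_t$ of $\theta(t)$ on the torus satisfies
\begin{equation}
\mathcal P_t(d\theta)\le e^{CN+\beta U_*}\ell^{-N}e^{-\beta(U+V)}\,d\theta,\qquad U_*=\sup_{S_0}U,
\label{eq:density}
\end{equation}
at $t=t_0$. The right side is a stationary measure, so the bound holds for all $t\ge t_0$.

Next, $N(1-|q|)=\min_\psi\sum_j(1-\cos(2\theta_j-\psi))$. Restricting $\psi$ to $N$ equally spaced values changes the minimum by $O(1/N)$. For each such $\psi$ the integral over $\theta$ factorizes, and Eq.~\eqref{eq:UV} yields
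\begin{equation}
\int e^{-\beta V/2}\,d\theta\le(C\ell)^N .
\label{eq:volume}
\end{equation}

Let $S$ be closed, and let $S^+$ be its $N^{-1/2}$-neighbourhood in $\|\cdot\|$. After hitting $S$, the process stays in $S^+$ for a time $N^{-2}$ with probability at least $1/2$. The probability of hitting $S$ during $[t_0,t_N]$ is therefore at most
\[
2N^2\int_{t_0}^{t_N+1}\mathcal P_t(S^+)\,dt\le\exp\Bigl(CN+\beta U_*-\beta\inf_{S^+}(U+V/2)\Bigr).
\]
For $S=\{|q|\le1-s\}$ this tends to zero, since $V\ge cs\Lambda N$ on $S^+$. For $S=\{D=D_1\}$, Eq.~\eqref{eq:well} gives
\[
\inf_{S^+}U-U_*\ge N\Bigl(\frac{D_1^2}{4p}-2(1-\epsilon)-o(1)\Bigr)\ge\frac{ND_1^2}{8p},
\]
and the bound tends to zero for large $\beta$.
\end{proof}

\subsection{Lower bound on the recall time}

Fix $\kappa\in(1/2,1)$ with $(1-\zeta)+(1-\kappa)<\kappa^2$, and put $t_1=e^{(1-\zeta)\beta\Lambda}$. Stop the process when $|q|=1-s$. By Lemma~\ref{lem:confine}, whp this does not happen before $t_1$.

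Let $\psi=\arg q$, chosen continuously with $\psi(0)=0$, and put $\phi_i=\theta_i-\psi/2$. Then
\[
[\sin^2\phi]=\frac{1-|q|}{2}\le\frac s2,\qquad
-\partial_iH=-\Lambda(1+O(s))\sin2\phi_i+O(\sqrt\Lambda).
\]
Also $\partial_j\psi$ and $\partial_j^2\psi$ are $O(1/N)$. It\^o's formula shows that $\psi$ has drift $O(\Lambda\sqrt s)$ for large $N$. Hence $\phi_i$ has drift $-\Lambda\sin2\phi_i+O(\Lambda\sqrt s)$, and its quadratic variation grows at rate $(2/\beta)(1+O(1/N))$.

The process $Y_i=\exp(\kappa\beta\Lambda\sin^2\phi_i)$ starts at one, and its drift is
\[
\kappa\beta\Lambda^2Y_i\bigl(-(1-\kappa)\sin^22\phi_i+O(\sqrt s)\bigr).
\]
For small $s$ this is negative when $1-\kappa\le\sin^2\phi_i\le\kappa$. When $\sin^2\phi_i<1-\kappa$, it is at most $\beta\Lambda^2e^{(1-\kappa)\beta\Lambda}$. By optional stopping, the probability that $\sin^2\phi_i$ reaches $\kappa$ before $t_1$ is at most
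\[
\bigl(1+t_1\beta\Lambda^2e^{(1-\kappa)\beta\Lambda}\bigr)e^{-\kappa^2\beta\Lambda}\longrightarrow0 .
\]
Markov's inequality shows that whp only $o(N)$ sites do so. At every other site $\cos\phi_i$ keeps the sign $\sigma_i$, so $|e^{\ii\phi_i}-\sigma_i|\le\sqrt2\,|\sin\phi_i|$. Thus $|r-\epsilon|\le\sqrt s+o(1)$ throughout $[0,t_1]$. Since $s$ is arbitrarily small, part (a) follows.

\subsection{Upper bound on the recall time}

Let $\bar\E$ denote expectation under the average of $\mathcal P_t$ over $[t_0,t_N]$. By Lemma~\ref{lem:confine} there are $s_N\to0$ such that the event
\[
\mathcal G=\{D<D_1,\ |q|>1-s_N\}
\]
has probability $1-o(1)$ under this average.

\paragraph{Local equilibrium.}
Let $\nu\propto e^{-\beta H}d\theta$ be the Gibbs probability measure, and put $f_t=d\mathcal P_t/d\nu$. Equations~\eqref{eq:UV}--\eqref{eq:volume} give $f_{t_0}\le e^{C\beta N}$. The entropy identity
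\[
\frac d{dt}\int f_t\log f_t\,d\nu=-\frac4\beta\sum_i\int(\partial_i\sqrt{f_t})^2\,d\nu
\]
then shows that the average of $\int(\partial_i\sqrt{f_t})^2d\nu$ over $i$ and $t$ is at most $C\beta^2/t_N$.

Let $\E_i$ and $\mathrm{Var}_i$ refer to the conditional law of $\theta_i$ under $\nu$, given the other phases. Varying $\theta_i$ changes $|q|^2$ by at most $4/N$. It therefore changes $V$ by at most $4\alpha F'(1)/p=\Lambda$, and it changes $U$ by $O(\sqrt\Lambda)$. The Poincar\'e inequality on the circle and the bounded perturbation principle \cite{holley} give
\[
\mathrm{Var}_i\sqrt f\le e^{(1+o(1))\beta\Lambda}\,\E_i(\partial_i\sqrt f)^2 .
\]
For a probability density $f$, Cauchy--Schwarz gives $\int|f-\E_if|\,d\nu\le(8\int\mathrm{Var}_i\sqrt f\,d\nu)^{1/2}$. Since $t_N\ge e^{(1+\zeta)\beta\Lambda}$, the average of $\int|f_t-\E_if_t|\,d\nu$ over $i$ and $t$ tends to zero.

Put $\hat x_i=\E_ix_i$. Suppose that $g_1,\dots,g_N$ are uniformly bounded functions, and that $g_i$ changes by $o(1)$, uniformly, when $\theta_i$ alone varies. Then $\E_i\,\bar g_i(x_i-\hat x_i)=o(1)$. Replacing $f_t$ by $\E_if_t$ in the $i$th term gives
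\begin{equation}
\bar\E\,\langle g,x-\hat x\rangle\longrightarrow0 .
\label{eq:stein}
\end{equation}

\paragraph{Conditional means.}
Work on $\mathcal G$, and put $\omega=z/r$. The $x_j^2$ are within $o(1)$ of $q/|q|$ in mean square, and $r\ge1/2$. Hence $\omega^2=q/|q|+o(1)$.

As a function of $x_i=y$, the energy $V$ decreases with $\re\bigl((\bar q-\bar x_i^2/N)y^2\bigr)$, with slope at least $c\Lambda$ in modulus. Here $q$ and $x_i$ denote the present values. The energy $U$ varies by only $O(\sqrt\Lambda)$. The conditional law of $y$ therefore concentrates at $\pm\omega$, uniformly on $\mathcal G$.

The change $y\to-y$ leaves $V$ fixed. By Eq.~\eqref{eq:E2}, $h_i$ changes by $O(\sqrt{\Lambda/N})=o(1)$ as $y$ ranges over the unit disc. Consequently
\[
U(-y)-U(y)=2\re\bigl(\bar y(r^{p-2}z+h_i)\bigr)+o(1),
\]
and the conditional mean of $y$ given $y^2$ is $y\tanh\bigl(\beta(U(-y)-U(y))/2\bigr)$. For $A>0$ and real $B$, concavity of $\tanh$ on $[0,\infty)$ and $|\tanh|\le1$ give $|\tanh\beta(A+B)-\tanh\beta A|\le2|B|/A$. Taking $A=r^{p-1}$ and using Eq.~\eqref{eq:E1}, we obtain
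\begin{equation}
\bigl\|\hat x-\omega\tanh(\beta r^{p-1})\one\bigr\|\le C\|h\|+o(1)\le C_2\,\eta(x)^2+o(1)\quad\text{on }\mathcal G .
\label{eq:hat}
\end{equation}
The constant $C_2$ depends only on $p$. We choose $D_1\le1/(4C_2)$. Since $\eta(x)\le D+o(1)$, we have $C_2\eta(x)\le1/2$ on $\mathcal G$.

\paragraph{No other pattern condenses.}
For $\mu\ge2$ take weights $w_\mu\propto\exp(\sqrt N|z_\mu|^2)$ that sum to one, and let $g=\sum_\mu w_\mu z_\mu\xi^\mu$. Varying one phase multiplies each weight by $1+O(N^{-1/2})$, so Eq.~\eqref{eq:stein} applies. The Gibbs variational principle gives
\[
\langle g,x\rangle=\sum_\mu w_\mu|z_\mu|^2\ge\eta(x)^2-\frac{\log P}{\sqrt N}.
\]
On $\mathcal G$, Eqs.~\eqref{eq:E3} and \eqref{eq:hat} give
\[
|\langle g,\hat x\rangle|\le\eta(x)\,\eta(\hat x)\le C_2\eta(x)^3+o(1)\le\tfrac12\eta(x)^2+o(1).
\]
Hence $\bar\E\,\eta(x)^2\to0$.

\paragraph{The overlap reaches its retrieval value.}
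Now take $g=(r-\tanh(\beta r^{p-1}))z\one$ in Eq.~\eqref{eq:stein}. By Eq.~\eqref{eq:hat} and the preceding step,
\[
\bar\E\;r\bigl(r-\tanh(\beta r^{p-1})\bigr)^2\longrightarrow0 .
\]
For large $\beta$, the map $r\mapsto\tanh(\beta r^{p-1})$ is a contraction of $[1/2,1]$ into itself. Its only fixed point there is $m_\beta$. Since $r\ge1/2$ on $\mathcal G$, it follows that $\bar\E|r-m_\beta|\to0$. The initial interval $[0,t_0]$ and the conditioning in Lemma~\ref{lem:confine} contribute $o(1)$. This proves part (b), and with it Theorem~\ref{thm:time}. \qed

\section*{Conclusions}

For alphabets with $Q\le p/2$, the zero-temperature capacity of the purely $p$-body Kuramoto memory is set by the mean of the crosstalk. This mean is a $Q$th harmonic that pins every word in the alphabet. In the binary four-body network, with small jitter, it freezes a cue of overlap $\epsilon$ at $\epsilon^2N^2/2$ patterns. At low temperature a strong cue is still retrieved for $N^2\ll P\ll N^3$, after a time exponential in $P/N^2$. By Eq.~\eqref{eq:timecap}, a polynomial observation window gains only a factor of order $\log N$ in capacity.

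The proofs also indicate how to reach order $N^3$ in bounded time at zero temperature. One can use three or more phases per symbol, with the couplings built by the same Hebbian rule. For binary patterns one can instead cancel the mean, as Liu and Li proposed for Winfree networks \cite{liuli}. In the four-body Kuramoto network this takes a single repulsive term, $-(P-1)N^{-3}\sum_j\sin2(\theta_j-\theta_i)$. It removes $V$, and the proof of Theorem~\ref{thm:exp}(a) then holds with $\gamma=3$.

We have not closed the logarithmic gap for $Q>p/2$. The thermal law is proved only for strong cues and low temperature, and for $p\ge6$ it leaves open the loads between $N^{p/2+1}$ and $N^{p-1}$.

\end{document}
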